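# When Learning Hurts a Sketch: The Price of Monotonicity and the Limits of Greedy Positions

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned sketch should do no worse than the random sketch it replaces. Liu et al. (2020) proved two results of this kind, and we show how far each can be extended.

The first says that a large enough sketch for $k$-means stays accurate when learned rows are appended. They asked whether the same holds for random projections to $O(\log k)$ dimensions. It does not, and no other subspace of that dimension works. If one row may be appended and $\log k\ll m<k$, the optimal approximation ratio of an $m$-dimensional sketch is $(1+o(1))\,k/m$ for $k$-means and $(1+o(1))\sqrt{1+k/m}$ for $k$-median. We give the formula for every power of the distance.

The second says that greedily learned CountSketch positions beat random ones on two input models. We show that in general they can be arbitrarily worse, in every order of the rows and for every choice of values. For inputs with orthogonal rows and $k$ buckets, they lose at most a constant factor.

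## 1. Introduction

Liu, Liu, Vakilian, Wan and Woodruff (2020) studied sketches that are fitted to data, following Indyk et al. (2019). Their method places the non-zero entries of a CountSketch greedily, one column at a time, and then trains the values. To protect against unusual inputs, the learned sketch can be stacked with a random one. This relies on *sketch monotonicity*: the guarantee of a sketch must survive when rows are added to it.

For low-rank approximation, monotonicity is natural, since more rows give a larger space in which to search. For clustering, the algorithm projects the points onto the sketched subspace and clusters the projections, so more rows change the objective itself. Liu et al. proved monotonicity for $k$-means sketches of dimension $\mathrm{poly}(k/\epsilon)$ (their Theorem 3.5). They asked whether it also holds for the logarithmic-dimensional projections of Makarychev et al. (2019) (their Remark 3.6).

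Three points show the difficulty. Suppose we split $0,e_1,\beta e_2\in\mathbb R^d$ into two clusters, where $\sqrt{m/d}\ll\beta\ll1$. A random $m$-dimensional projection shrinks all distances by about $\sqrt{m/d}$, so it correctly joins $0$ with $\beta e_2$. Adding the direction $e_2$ restores the short distance and leaves the long one shrunk. The algorithm then joins $0$ with $e_1$. It remains to understand whether a better subspace, perhaps one fitted to the input, avoids this effect.

**Our Results.** We determine the price of monotonicity when distances are raised to any power $z\ge1$ (Section 3.1). Put $\Lambda=\max\{1,(k-1)/m\}$ and
$$\rho_z(\Lambda)=\Big(1+\Lambda^{z/|z-2|}\Big)^{|z-2|/2}\quad(z\ne2),\qquad \rho_2(\Lambda)=\Lambda .$$
There is an input on which one fixed extra row pushes the ratio of *every* $m$-dimensional sketch to at least $\rho_z(\Lambda)$, up to an arbitrarily small error. We match this bound within a factor $1+o(1)$ when $m\gg\log k$, and exactly when $m\ge k-1$.

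For $k$-means, a monotone $(1+\epsilon)$-approximation therefore needs $(k-1)/(1+\epsilon)$ dimensions, and $k-1$ suffice. For every other power, no dimension independent of the number of points gives a ratio below $2^{|z/2-1|}$.

We then turn to the greedy algorithm (Section 3.2). For every number of buckets, we give a single matrix on which its approximation ratio is arbitrarily large, both in sorted order and in most random orders. We also give a distribution on which it fails in every order: it keeps about a $1/k$ fraction of the squared Frobenius norm, while a random CountSketch keeps almost all of it. Both bounds hold after the values are optimized. In contrast, with $k$ buckets and orthogonal rows, greedy is within a factor $2e/(e-1)$ of a random CountSketch on every distribution.

**Additional Related Work.** Cohen et al. (2015) show that $O(k/\epsilon)$ data-dependent directions suffice for $k$-means. Makarychev et al. (2019) and Narayanan et al. (2021) prove logarithmic lower bounds for random projections when nothing is appended. We borrow their use of instances with $k+1$ points. Sohler and Woodruff (2018) reduce dimension for $k$-median by growing a subspace until small extensions no longer matter, and our upper bound uses a variant of this idea.

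Liu et al. give a four-row example in which the sorted order loses a constant factor and a random order does better. The later version of their work (Li et al., 2023) analyzes greedy on the same two models and adds a sampling method with a guarantee on the training matrix. Indyk et al. (2021) obtain such a guarantee with random positions. Theorem 3.5 below shows that greedy has none. Bartlett et al. (2022) and Sakaue and Oki (2023) bound the generalization error of learned sketches. Our examples persist with unlimited training data.

## 2. Preliminaries

**Notation.** We write $A_i$ for row $i$ of $A\in\mathbb R^{n\times d}$, $\mathrm{row}(A)$ for its row space, and $[A]_k$ for its best rank-$k$ approximation. The orthogonal projection onto a subspace $V$ is $P_V$.

**CountSketch.** A CountSketch $S\in\mathbb R^{m\times n}$ has one non-zero entry per column. The position of the entry in column $i$ is the *bucket* of row $A_i$. In the classical CountSketch $S_C$, the positions and the $\pm1$ values are independent and uniform. A *partial sketch* has $\pm1$ values but may also have zero columns.

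**Problem Definitions.**

- **$(k,z)$-clustering.** A clustering $\mathcal C$ partitions the rows into at most $k$ parts, where $k\ge2$. Its cost is
$$\mathrm{cost}(A,\mathcal C)=\sum_{C\in\mathcal C}\min_\mu\sum_{i\in C}\|A_i-\mu\|^z .$$
The minimum cost is $\mathrm{OPT}(A)$, which we assume is positive. The cases $z=2$ and $z=1$ are $k$-means and $k$-median.
- **Low-rank approximation.** We let $\mathrm{err}(A,S)$ be the minimum of $\|A-X\|_F^2$ over matrices $X$ of rank at most $k$ with $\mathrm{row}(X)\subseteq\mathrm{row}(SA)$. This is the objective that Liu et al. use to learn positions. We let $\mathrm{err}^*(A,S)$ be its infimum over all real values at the positions of $S$. These values may depend on $A$, so no method of training values can beat $\mathrm{err}^*$.

We use two simple facts. First, if $V\subseteq W$, then $\mathrm{cost}(AP_V,\mathcal C)\le\mathrm{cost}(AP_W,\mathcal C)$, by projecting the centers. Second, a part containing two points at distance $s$ costs at least $2^{1-z}s^z$, with equality if it contains nothing else. Hence an optimal clustering of $k+1$ points joins only closest pairs.

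**Theorem 2.1** (Makarychev et al., 2019, Theorem 1.3). *For each $z\ge1$ there is a constant $C_z$ with the following property. Let $0<\epsilon<1/4$ and $C_z\epsilon^{-2}\log(k/\epsilon)\le m\le d$. Let $V$ be a uniformly random $m$-dimensional subspace of $\mathbb R^d$. For every $A$, with probability at least $0.9$, the quantity $(d/m)^{z/2}\mathrm{cost}(AP_V,\mathcal C)$ is within a factor $1+\epsilon$ of $\mathrm{cost}(A,\mathcal C)$ for all $\mathcal C$.*

Repeated points are allowed here, by perturbing them and passing to a limit.

## 3. High-Level Description of Our Bounds

### 3.1. The Price of Sketch Monotonicity

The clustering algorithm of Liu et al. (their Algorithm 3) clusters $AP_V$, where $V=\mathrm{row}(SA)$. Every $m$-dimensional subspace of $\mathrm{row}(A)$ arises from some $S$ with $m$ rows. Appending $r$ rows replaces $V$ by a subspace $W\supseteq V$ with $\dim W\le\dim V+r$.

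Define $\mathrm{price}_r(A,V)$ as the largest value of $\mathrm{cost}(A,\mathcal C)/\mathrm{OPT}(A)$ over all such $W$ and all clusterings $\mathcal C$ that are optimal for $AP_W$. We write $r=\infty$ when the extension is unrestricted. We first answer the question about random projections.

**Theorem 3.1.** *Let $V$ be a uniformly random $m$-dimensional subspace of $\mathbb R^d$, where $m<d$, and let $\epsilon>0$. There is an input with $k+1$ points such that, with probability at least $1-2/(\epsilon^2m)$,*
$$\mathrm{price}_1(A,V)\ge\Big(\frac{d-1}{(1+\epsilon)m}\Big)^{z/2}.$$
*Under the hypotheses of Theorem 2.1, every input has $\mathrm{price}_\infty(A,V)\le(1+\epsilon)(d/m)^{z/2}$ with probability at least $0.9$.*

*Proof:* Let $\beta^2=(1+\epsilon)m/(d-1)$. The lower bound is trivial unless $\beta<1$. Take the points $0,e_1,\beta e_2$ and $2je_2$ for $1\le j\le k-2$, and let $W=V+\mathrm{span}(e_2)$.

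The space $W\cap e_2^\perp$ is a uniformly random $m$-dimensional subspace of $e_2^\perp$. So $\|P_We_1\|^2$ has a Beta distribution with mean $m/(d-1)$ and variance at most $2m/(d-1)^2$. By Chebyshev's inequality, $\|P_We_1\|<\beta$ with the stated probability. All other projected distances are at least $\beta$. The algorithm therefore joins $0$ with $e_1$ and pays $\beta^{-z}$ times the optimum.

For the upper bound, combine Theorem 2.1 with $\mathrm{cost}(AP_V,\mathcal C)\le\mathrm{cost}(AP_W,\mathcal C)\le\mathrm{OPT}(A)$. $\square$

One could also append a coordinate to a linear map without orthonormalizing. The same points, with a small $\beta$ and a large multiple of $e_2$ appended, then defeat any given map. So the answer is negative under that reading too.

Our main lower bound allows the sketch to depend on both the input and the row that will be appended.

**Theorem 3.2.** *Let $z\ge1$, $m\ge1$ and $\delta>0$. There are a matrix $A$ and a row $a$ of $A$ with the following property. For every subspace $V$ of dimension at most $m$, every optimal clustering $\mathcal C$ of $AP_{V+\mathrm{span}(a)}$ satisfies*
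$$\mathrm{cost}(A,\mathcal C)\ge(\rho_z(\Lambda)-\delta)\,\mathrm{OPT}(A).$$

*Proof outline:* We pin $k-1$ centers at heavy points in orthogonal directions, and let two groups compete for the last center. The first group sits at the origin. Any sketch shrinks one of the $k-1$ directions by a factor $\sqrt\Lambda$, so this group appears cheap to abandon. The appended row shows the second group at its full distance, and that group wins the center. When $z\ne2$, noise that no small subspace can see increases the loss further. The proof is in Appendix A.1.

**Theorem 3.3.** *Fix $z\ge1$ and an input $A$.*

1. *If $m\ge k-1$, some $V\subseteq\mathrm{row}(A)$ of dimension at most $m$ has $\mathrm{price}_\infty(A,V)\le\rho_z(1)=2^{|z/2-1|}$.*
2. *Let $r\ge1$, $0<\epsilon<1/4$ and $m\ge C'_z\big(r\epsilon^{-3}+\epsilon^{-2}\log(k/\epsilon)\big)$, for a suitable constant $C_z'$. Then some $V\subseteq\mathrm{row}(A)$ of dimension at most $m$ satisfies*
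$$\mathrm{price}_r(A,V)\le(1+\epsilon)\rho_z(\Lambda),$$
$$\mathrm{price}_\infty(A,V)\le(1+\epsilon)\max\{\Lambda^{z/2}+1,\ (\Lambda+1)^{z/2}\}.$$

*Proof outline:* We spend a few dimensions on the principal directions of the reweighted residuals of an optimal clustering. After that, no $r$ new directions can make this clustering look much more expensive. The remaining dimensions are chosen at random within the span of these directions and the differences between optimal centers. The proof is in Appendix A.2.

**Remark 3.4.** A learned CountSketch can pay much more than a dense sketch. Let $z=2$ and suppose $b=\lceil(k-1)/m\rceil\ge3$. Take the rows $e_1,\dots,e_{k-1},2e_k,(2+\beta)e_k$ with $0<\beta<1$, and append the direction $e_k$.

For any CountSketch, the resulting space is spanned by $e_k$ and vectors with disjoint supports. Some $b$ of the points $e_1,\dots,e_{k-1}$ share a bucket. They project onto one line, with coordinates whose squares sum to at most $1$. Now $b$ reals with gaps at least $g$ have squares summing to at least $g^2b(b^2-1)/12$. So if $\beta^2>12/(b(b^2-1))$, the algorithm joins two of $e_1,\dots,e_{k-1}$, and its ratio is at least $2/\beta^2$.

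The worst-case price is thus at least $\binom{b+1}{3}=\Omega((k/m)^3)$. With $\pm1$ values, two projections coincide and the price is unbounded.

### 3.2. Lower Bounds for Location Optimization

By *greedy* we mean Algorithm 2 of Liu et al. It starts from $S=0$ and visits the rows in some order. Each row receives the bucket and sign that minimize the expected value of $\mathrm{err}(A,S)$ for the resulting partial sketch. We call the output $S_G$. Our theorems hold however ties are broken.

**Theorem 3.5.** *Let $4\le k\le m$, $n\ge m+k-1$ and $R>0$. There is a matrix $A$ with $n$ rows such that greedy, trained on $A$ alone, satisfies*
$$\mathrm{err}^*(A,S_G)\ge R\,\|A-[A]_k\|_F^2>0$$

1. *always, if the rows are visited in non-increasing order of norm;*
2. *with probability at least $1-\frac{2}{(k-1)!}-\frac{km}{n}$, if they are visited in uniformly random order.*

For comparison, a classical CountSketch with $O(k^2/\epsilon^2)$ buckets achieves ratio $1+\epsilon$ on every matrix with constant probability (Clarkson and Woodruff, 2017; Nelson and Nguyen, 2013).

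*Proof outline:* The buckets first fill with unimportant rows that are faintly correlated with the important directions. While a very important row is still to come, these faint correlations are worth more than a less important row. Greedy preserves them by putting two important rows in the same bucket, and no choice of values can separate that pair. The proof is in Appendix B.1.

**Remark 3.6.** A single matrix cannot defeat every order in this sense. Some $O(k/\epsilon)$ rows span a $(1+\epsilon)$-approximation (Boutsidis et al., 2014). Suppose $m$ is at least their number, and visit them first. An empty bucket is never a worse choice than an occupied one, so these rows get distinct buckets if ties favor empty buckets. Setting all other values to zero gives ratio $1+\epsilon$.

A distribution can defeat every order. The matrix in Theorem 3.5 uses widely separated scales, whereas the scale parameters in the next example are polynomial in $n$.

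**Theorem 3.7.** *Let $2\le k\le m$ and $n\ge Cm^4$, for a large absolute constant $C$. Put $\eta=m^3\ln n/n$. There is a distribution over matrices with $n$ rows such that, for every order of the rows, including adaptively chosen orders,*
$$\mathbf E\,\mathrm{err}^*(A,S_G)\ge\Big(1-\frac1k-O(\eta)\Big)\mathbf E\|A\|_F^2,$$
*whereas*
$$\mathbf E\,\mathrm{err}(A,S_C)\le O(\eta)\,\mathbf E\|A\|_F^2 .$$

The fraction $1/k$ cannot be lowered. For any positions, using the top left singular vector of $A$ as the values retains at least $\|[A]_k\|_F^2/k$.

*Proof outline:* We mix two kinds of input. In the first, one noisy row spoils a bucket, so greedy keeps $m-1$ buckets as singletons. The second has rank $k$, has much larger norm, and needs its rows spread over $k$ buckets. Each row is rarely non-zero in the second kind, so no single step sees enough benefit in spreading. The proof is in Appendix B.2.

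The two models analyzed by Liu et al. have $m=k$ and rows that are orthogonal or nearly so. Exact orthogonality rules out failures of the kind above.

**Theorem 3.8.** *Let $m=k$. For every distribution over matrices with pairwise orthogonal rows and $\mathbf E\|A\|_F^2<\infty$, and for every order,*
$$\mathbf E\,\mathrm{err}(A,S_G)\le\frac{2e}{e-1}\,\mathbf E\,\mathrm{err}(A,S_C).$$

The proof is in Appendix B.3.

**Conclusion.** Monotonicity raises the dimension needed for near-optimal $k$-means from logarithmic to linear in $k$. For every other power, it forces a constant loss. Greedy positions carry no general guarantee, even against random positions. These are worst-case statements and do not contradict the experiments of Liu et al. We leave two gaps. For unrestricted extensions, we locate the $k$-means price only between $\Lambda$ and about $\Lambda+1$. We also do not know whether the cubic bound in Remark 3.4 is tight.

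## A. Missing Proofs for Sketch Monotonicity

### A.1. The lower bound

*Proof of Theorem 3.2:* Fix $0<D<\sqrt\Lambda$ and $x,y\ge0$. Let $N$ be a large integer and put $\ell=N^{1/z}$. All asymptotic notation refers to $N\to\infty$ and is uniform in $V$.

Take mutually orthonormal vectors $w$, $e_1,\dots,e_{k-1}$, $f_1,\dots,f_{N^2}$ and $g_2,\dots,g_N$, and set $g_1=0$. The rows of $A$ are:

- $N^3$ copies of each *anchor* $De_j$;
- the *near rows* $xf_i$, for $i\le N^2$;
- the *far rows* $\ell(w+yg_i)$, for $i\le N$.

The appended row is $a=\ell w$. There are more than $k$ distinct points, so $\mathrm{OPT}(A)>0$. Placing centers at the anchors and the origin gives
$$\mathrm{OPT}(A)\le N^2\big(x^z+(1+y^2)^{z/2}\big).\tag{A.1}$$

**The projected optimum.** Let $W=V+\mathrm{span}(w)$. Since $\dim(W\cap w^\perp)\le m$, the squared projections onto $W$ of any orthonormal family in $w^\perp$ sum to at most $m$. Hence some $j$ has $\|P_We_j\|^2\le1/\Lambda$. Also, all but at most $m\sqrt N$ of the vectors $f_i,g_i$ have projections of length at most $N^{-1/4}$.

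Place centers at the projected anchors and at $\ell w$. Send the near rows to anchor $j$ and the far rows to $\ell w$. The projected cost is at most $N^2\big((D/\sqrt\Lambda)^z+o(1)\big)$. Fix $\tau$ with $D/\sqrt\Lambda<\tau<1$. For large $N$, an optimal clustering $\mathcal C$ of $AP_W$ costs at most $\tau^zN^2$.

Consider optimal centers for $\mathcal C$ in $W$. Each point is assigned to a nearest center, since otherwise moving it would lower the cost. By averaging, some projected far row is within $\tau\ell$ of its center. That center has $w$-coordinate at least $(1-\tau)\ell$, which tends to infinity. Likewise, some projected near row is within distance $1$ of its center, so that center has norm $O(1)$.

All anchors and near rows have norm $O(1)$, so none is assigned to the distant center. Thus *the anchors and near rows occupy at most $k-1$ parts of $\mathcal C$.*

**The true cost.** Put $B=(D^2+x^2)^{z/2}+y^z$. We claim that $\mathrm{cost}(A,\mathcal C)\ge(B-o(1))N^2$. We may assume that this cost is at most $BN^2$.

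Take optimal centers for $\mathcal C$ in the original space. Each anchor has a copy that costs at most $B/N$, so it lies within $o(1)$ of the center of one of those $k-1$ parts. Distinct anchors are $\sqrt2D$ apart. Hence each of those centers is within $o(1)$ of an anchor, and every near row costs at least $(D^2+x^2)^{z/2}-o(1)$.

Let $F$ be the span of $w$ and all the centers. For $i\ge2$, far row $i$ is at distance $\ell y\sqrt{1-\|P_Fg_i\|^2}$ from $F$. Since $\sum_i\|P_Fg_i\|^2\le k+1$, the far rows cost at least $(y^z-o(1))N^2$ in total. This proves the claim.

**Choice of parameters.** Use (A.1), let $N\to\infty$, and then let $D\to\sqrt\Lambda$. Our lower bound on the ratio tends to
$$\frac{(\Lambda+x^2)^{z/2}+y^z}{x^z+(1+y^2)^{z/2}}.$$
For $z=2$, the choice $x=y=0$ gives $\Lambda$. Otherwise put $\Gamma=\Lambda^{z/|z-2|}$. For $z<2$, the choice $x=0$, $y^2=1/\Gamma$ gives $(1+\Gamma)^{1-z/2}$. For $z>2$, the choice $y=0$, $x^z=1/\Gamma$ gives $(1+\Gamma)^{z/2-1}$. Each value equals $\rho_z(\Lambda)$. $\square$

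### A.2. The upper bound

Fix optimal centers $c_1,\dots,c_k\in\mathrm{row}(A)$. Let $\xi_i$ be $A_i$ minus its center, so that $\mathrm{OPT}=\sum_i\|\xi_i\|^z$. Let $U_0=\mathrm{span}\{c_j-c_1:j\le k\}$, which has dimension at most $k-1$.

**Lemma A.1.** *Let $U\supseteq U_0$, $\lambda\ge1$ and $\eta\ge0$. If*
$$\mathrm{cost}(AP_U,\mathcal C)\le\lambda^{z/2}\Big(\sum_i\|P_U\xi_i\|^z+\eta\,\mathrm{OPT}\Big),$$
*then $\mathrm{cost}(A,\mathcal C)\le(1+\eta)\rho_z(\lambda)\,\mathrm{OPT}$.*

*Proof:* Define $X,Y,Z\ge0$ by
$$X^z=\sum_i\|P_U\xi_i\|^z,\qquad Y^z=\sum_i\|P_{U^\perp}\xi_i\|^z,\qquad Z^z=\mathrm{cost}(AP_U,\mathcal C).$$
Take optimal centers for $\mathcal C$ in $U$, and let $d_i$ be the distance from $P_UA_i$ to its center. All the $c_j$ have the same component in $U^\perp$. Adding this component to each center gives
$$\mathrm{cost}(A,\mathcal C)\le\sum_i\big(d_i^2+\|P_{U^\perp}\xi_i\|^2\big)^{z/2}\le\begin{cases}Z^z+Y^z,&z\le2,\\ (Z^2+Y^2)^{z/2},&z>2.\end{cases}\tag{A.2}$$
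The first case uses subadditivity of $t^{z/2}$, and the second uses Minkowski's inequality.

Let $z\le2$. The reverse Minkowski inequality gives $(X^2+Y^2)^{z/2}\le\mathrm{OPT}$. Hölder's inequality gives $\lambda^{z/2}X^z+Y^z\le\rho_z(\lambda)(X^2+Y^2)^{z/2}$. The claim follows because $\lambda^{z/2}\le\rho_z(\lambda)$.

Let $z>2$, so that $X^z+Y^z\le\mathrm{OPT}$. Put $\tilde X^z=X^z+\eta\,\mathrm{OPT}$. By (A.2) and Hölder's inequality, the cost is at most
$$(\lambda\tilde X^2+Y^2)^{z/2}\le\rho_z(\lambda)(\tilde X^z+Y^z)\le(1+\eta)\rho_z(\lambda)\,\mathrm{OPT}.\qquad\square$$

*Proof of Theorem 3.3:* For any $W$, an optimal clustering $\mathcal C$ of $AP_W$ satisfies
$$\mathrm{cost}(AP_W,\mathcal C)\le\sum_i\|P_W\xi_i\|^z.\tag{A.3}$$
Part 1 follows by taking $V=U_0$ and applying Lemma A.1 with $U=W$, $\lambda=1$ and $\eta=0$. The same argument proves part 2 if $\dim U_0\le m$. So assume $m<\dim U_0\le k-1$.

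Let $M=\sum_{\xi_i\ne0}\|\xi_i\|^{z-2}\xi_i\xi_i^\top$, which has trace $\mathrm{OPT}$. Put $t=\lceil r/\epsilon^2\rceil\le\epsilon m$. Let $V_0$ be the span of the top $t$ eigenvectors of $M$, or the range of $M$ if its rank is smaller. Set $U=U_0+V_0$.

By Theorem 2.1 applied inside $U$, there is a subspace $V_1\subseteq U$ of dimension $m-t$ such that, for all $\mathcal C$,
$$\mathrm{cost}(AP_U,\mathcal C)\le\lambda^{z/2}\mathrm{cost}(AP_{V_1},\mathcal C),\qquad\lambda=(1+\epsilon)^{2/z}\,\frac{\dim U}{m-t}\le(1+O(\epsilon))\Lambda .$$
Take $V=V_0+V_1$. If $W\supseteq V$ and $\mathcal C$ is optimal for $AP_W$, then (A.3) gives
$$\mathrm{cost}(AP_U,\mathcal C)\le\lambda^{z/2}\sum_i\|P_W\xi_i\|^z.\tag{A.4}$$
The sum is at most $\mathrm{OPT}$, and so is $Y^z$. Substituting into (A.2) gives the bound on $\mathrm{price}_\infty$, with $O_z(\epsilon)$ in place of $\epsilon$.

Now suppose that $F=W\cap V^\perp$ has dimension at most $r$. Since $F\perp V_0$, we have $\mathrm{tr}(P_FM)\le(r/t)\mathrm{OPT}\le\epsilon^2\mathrm{OPT}$. Since $V\subseteq U$, we have $\|P_W\xi_i\|\le\|P_U\xi_i\|+\|P_F\xi_i\|$. The mean value theorem and Cauchy–Schwarz give
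$$\sum_i\big(\|P_W\xi_i\|^z-\|P_U\xi_i\|^z\big)\le z\sum_i\|\xi_i\|^{z-1}\|P_F\xi_i\|\le z\sqrt{\mathrm{OPT}\cdot\mathrm{tr}(P_FM)}\le z\epsilon\,\mathrm{OPT}.$$
By (A.4), Lemma A.1 applies with $\eta=z\epsilon$. The function $\rho_z$ is increasing and satisfies $\rho_z(c\Lambda)\le c^{z/2}\rho_z(\Lambda)$ for $c\ge1$. So $\mathrm{price}_r(A,V)\le(1+O_z(\epsilon))\rho_z(\Lambda)$. Rescaling $\epsilon$ completes the proof. $\square$

## B. Missing Proofs for Location Optimization

### B.1. A single matrix

Put $K=k-1$ and $h_i=2^{-i}$. Take orthonormal vectors $v,f_1,\dots,f_K,e_1,\dots,e_{n-K}$, and let $u=\sum_lf_l$. For a vector $g\in\mathbb R^{n-K}$ and a large number $L$, define $A_i=L^kh_iv+B_i$, where
$$B_i=e_i+g_iu\quad(i\le n-K),\qquad B_{n-K+l}=L^lf_l\quad(1\le l\le K).$$
The first $n-K$ rows are *light*. Row $n-K+l$ is *heavy* and has *level* $l$. For large $L$, the term $L^kh_iv$ makes the row norms decrease with $i$. The rows are linearly independent, and projecting onto $\mathrm{span}(v,f_1,\dots,f_K)$ leaves only the vectors $e_i$. Hence $0<\|A-[A]_k\|_F^2\le n$.

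Call a non-empty bucket light if it has no heavy row. Let $S$ be a partial sketch with at least one light bucket. Let $\mathcal X(S)\subseteq\mathbb R^{n-K}$ consist of the linear combinations of the rows of $S$ for light buckets that are orthogonal to $h$. No non-empty signed sum of the $h_i$ vanishes. So $\dim\mathcal X(S)$ is one less than the number of light buckets.

Put $I(S)=\|P_{\mathcal X(S)}g\|^2$. There are finitely many partial sketches, so a generic $g$ has $I(S')<I(S)$ whenever $\mathcal X(S')\subsetneq\mathcal X(S)$. Scale $g$ down until $\|g\|^2\le1/2$ and, for all such pairs,
$$I(S)-I(S')>I(S)\,I(S').\tag{B.1}$$
We now fix $g$ and let $L\to\infty$.

**Lemma B.1.** *Let $S$ be a partial sketch with a light bucket and an unplaced heavy row. Let $c$ be the largest unplaced level. Let $T$ be the set of placed levels that are largest in their buckets. If every placed level outside $T$ is less than $c$, then*
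$$\lim_{L\to\infty}L^{-2c}\,\mathrm{err}(A,S)=1-\frac{I(S)}{1+(K-|T|)I(S)} .$$

*Proof:* Let $\mathcal R=\mathrm{row}(SA)$. By the Pythagorean theorem,
$$\mathrm{err}(A,S)=\sum_i\mathrm{dist}(A_i,\mathcal R)^2+\|AP_{\mathcal R}-[AP_{\mathcal R}]_k\|_F^2 .$$
The last term is at most $\|A-[A]_k\|_F^2\le n$.

Rescaling the contents of a light bucket gives a vector $\bar v=v+O(L^{-k})$ in $\mathcal R$. Subtracting multiples of $\bar v$ shows that $\mathrm{dist}(A_i,\mathcal R)=\mathrm{dist}(B_i,\mathcal R)+O(1)$, and that each row of $SB$ is within $O(1)$ of $\mathcal R$.

If row $i$ has a level in $T$, the other rows of $B$ in its bucket sum to $O(L^{c-1})$. Its distance from $\mathcal R$ is therefore $O(L^{c-1})$. Every other row, except the one of level $c$, has $\|B_i\|=O(L^{c-1})$. Thus
$$L^{-2c}\,\mathrm{err}(A,S)=\mathrm{dist}(f_c,\mathcal R)^2+o(1).$$

The space $\mathcal R$ is spanned by $\bar v$, by one vector tending to $f_l$ for each $l\in T$, and by the vectors $\sum_ix_ie_i+\langle x,g\rangle u$ for $x$ in an orthonormal basis of $\mathcal X(S)$. The limits of these vectors are linearly independent, so $\mathcal R$ converges to their span.

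In that span we may replace $u$ by $\sum_{l\notin T}f_l$. Choose the basis of $\mathcal X(S)$ so that at most one member is not orthogonal to $g$. The spanning vectors are then mutually orthogonal, and at most one is not orthogonal to $f_c$. That vector has squared inner product $I(S)$ with $f_c$ and squared norm $1+(K-|T|)I(S)$. $\square$

*Proof of Theorem 3.5:* Take $L$ so large that every strict inequality between limits in Lemma B.1 with the same $c$ also holds for the errors. Suppose the first $m$ rows visited are light. This is true in the sorted order, and it fails in a random order with probability at most $km/n$.

**The first $m$ rows fill all buckets.** From the second step on, choosing an empty bucket gives a strictly larger space $\mathcal X$ than choosing an occupied one. By Lemma B.1, the empty bucket is strictly better.

**Two heavy rows collide.** Consider the arrival of the $j$-th heavy row, where $2\le j\le K-1$. Suppose the earlier heavy rows occupy distinct buckets. Let $b$ be the smallest level among these $j$ rows, and let $c$ be the largest level still to come. Assume $b<c$.

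If the new row has level $b$, let $S$ place it with any earlier heavy row. Otherwise, let $S$ place it with the row of level $b$. In both cases $|T|=j-1$ and the light buckets are unchanged.

Let $S'$ be any placement of the new row in a light bucket. Then $|T|=j$, a light bucket remains, and $\mathcal X(S')\subsetneq\mathcal X(S)$. Inequality (B.1) is equivalent to
$$\frac{I(S)}{1+(K-j+1)I(S)}>\frac{I(S')}{1+(K-j)I(S')} .$$
By Lemma B.1, $S$ beats every such $S'$. So greedy chooses a bucket that already holds a heavy row.

A collision is therefore avoided only if, for every $2\le j\le K-1$, the first $j$ heavy rows have the $j$ largest levels. Exactly two of the $K!$ relative orders have this property. The sorted order starts with levels $1$ and $2$, so it is not one of them, since $K\ge3$.

**No values repair a collision.** Let levels $a$ and $b$ share a bucket. Let $\tilde S$ have the positions of $S_G$ and arbitrary real values. Choose a unit vector $x_0\in\mathrm{span}(f_a,f_b)$ orthogonal to the sum of those two rows, weighted by their values. Set
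$$x=x_0-\langle u,x_0\rangle\sum_ig_ie_i .$$
This vector is orthogonal to that weighted sum and to every other row, so $\tilde SAx=0$. Also $\|x\|^2\le1+2\|g\|^2\le2$ and $\|Ax\|^2\ge L^2$. Hence $\mathrm{err}(A,\tilde S)\ge L^2/2$, which exceeds $Rn$ for large $L$. $\square$

### B.2. Every order

We use two distributions over $n\times(n+1)$ matrices. Put
$$q=\frac1m,\qquad\theta^2=\frac1{200m},\qquad t=\lceil k\ln n\rceil,\qquad\tau=\frac{n^2}{4800\,m^3t}.$$

- **Distribution $\mathcal D_1$.** The rows are independent. With probability $q$, row $i$ is *clean* and equals $\theta g_ie_0$, where $g_i\sim N(0,1)$. Otherwise it is *noisy* and equals $e_i$.
- **Distribution $\mathcal D_2$.** Choose $t$ rows uniformly at random. In these rows and the first $k$ columns, put $\sqrt\tau\,Q$, where $Q$ is a uniformly random $t\times k$ matrix with orthonormal columns. All other entries are zero.

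**Lemma B.2.** *Consider adding a row to any partial sketch, with either sign. Under $\mathcal D_1$, an empty bucket gives smaller expected error than a non-empty one. A bucket with at least two rows gives smaller expected error than a singleton. Both gaps are at least $n/(2400m^3)$.*

*Proof:* Let $S$ be a partial sketch with bucket sizes $n_j$. Let $H=\theta^2\sum_{i\text{ clean}}g_i^2$. Its mean is $\mu=n/(200m^2)$, and its standard deviation is at most $\mu\sqrt{3m/n}$. Put $\phi=\|P_{\mathrm{row}(SA)}e_0\|^2$. Since $A^\top A=He_0e_0^\top+\sum_{i\text{ noisy}}e_ie_i^\top$,
$$H\phi\le\|A\|_F^2-\mathrm{err}(A,S)\le H\phi+k .$$

If some non-empty bucket is entirely clean, then $\phi=1$ almost surely. The probability that there is no such bucket is
$$\pi(S)=\prod_{j:\,n_j\ge1}(1-q^{n_j})\ge(1-1/m)^m\ge1/4 .$$
In that event, let $D_j\ge1$ count the noisy rows in non-empty bucket $j$, and let $G_j$ be the signed sum of the $g_i$ over its clean rows. The calculation at the end of Lemma B.1 gives $\phi=J/(1+J)\le J$, where $J=\theta^2\sum_jG_j^2/D_j$.

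Since $D_j\sim\mathrm{Bin}(n_j,1-q)$, the identity $\binom{s}{i}\frac{s-i}{i+1}=\binom{s}{i+1}$ gives
$$\mathbf E\Big[\frac{G_j^2}{D_j}\mathbf 1_{D_j\ge1}\Big]\le2\,\mathbf E\,\frac{n_j-D_j}{D_j+1}\le\frac{2q}{1-q}\le\frac4m .$$
So this event contributes at most $4\theta^2$ to $\mathbf E\phi$. Using $n\ge Cm^4$, we obtain
$$\Big|\mathbf E\big[\|A\|_F^2-\mathrm{err}(A,S)\big]-\mu(1-\pi(S))\Big|\le\mu\Big(4\theta^2+\sqrt{3m/n}\Big)+k\le\frac{\mu}{25m}.$$

Adding a row to an empty bucket multiplies $\pi$ by $1-q$. Adding it to a bucket of size $s\ge1$ multiplies $\pi$ by
$$1+\frac{q^s}{1+q+\dots+q^{s-1}} .$$
This factor is $1+q$ for $s=1$, and lies in $[1,1+q/3]$ for $s\ge2$. Each comparison in the lemma thus has a gap of at least $1/(6m)$ in $\pi$. The gap in expected error is at least
$$\mu\Big(\frac1{6m}-\frac2{25m}\Big)\ge\frac{\mu}{12m}=\frac{n}{2400m^3}.\qquad\square$$

*Proof of Theorem 3.7:* Use the equal mixture of $\mathcal D_1$ and $\mathcal D_2$. Under $\mathcal D_2$, the matrix $A^\top A$ is $\tau$ times a projection of rank $k$, so
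$$\mathrm{err}(A,S)=\tau\,(k-\mathrm{rank}(SA)).$$
Two placements of a row give matrices $SA$ whose difference has rank at most one. The difference is zero unless the row is one of the $t$ chosen rows. The expected errors therefore differ by at most $\tau t/n=n/(4800m^3)$, which is less than the gap in Lemma B.2.

Hence, whichever row is offered next, greedy follows the preferences in that lemma. The first $m$ rows get distinct buckets. The next row joins one of them, and all later rows join that same bucket. The other $m-1$ buckets remain singletons.

For any values at these positions, the rank of the sketched matrix is at most one plus the number of singleton buckets that hold a non-zero row. So, for the mixture,
$$\mathbf E\,\mathrm{err}^*(A,S_G)\ge\tfrac12\,\tau\,(k-1-mt/n).$$

Now consider $S_C$. Under $\mathcal D_2$, the rank of $S_CA$ is almost surely the minimum of $k$ and the number of buckets hit by the $t$ chosen rows. If $j<k$ buckets have been hit, the next row hits a new one with probability $1-j/m\ge(k-j)/k$. The expected rank deficit thus shrinks by a factor $1-1/k$ per row, and ends at most $k(1-1/k)^t\le k/n$. Under $\mathcal D_1$ we have $\mathbf E\|A\|_F^2\le n$. Therefore
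$$\mathbf E\,\mathrm{err}(A,S_C)\le\tfrac12(n+k\tau/n),\qquad\tfrac12k\tau\le\mathbf E\|A\|_F^2\le\tfrac12(k\tau+n).$$
Both claims follow, since $n/(k\tau)$, $1/n$ and $mt/(kn)$ are all $O(\eta)$. $\square$

**Remark B.3.** The gaps above are strict, and there are finitely many partial sketches. By the law of large numbers, greedy behaves in the same way on a large enough finite training set, with probability tending to one. Further passes do not help either: removing a row and reinserting it greedily leaves the bucket sizes unchanged.

### B.3. Orthogonal rows

*Proof of Theorem 3.8:* Put $a_i=\|A_i\|^2$. For a bucket, let $s=\sum a_i$ and $p=\sum a_i^2$, with sums over its rows. The contents of different buckets are orthogonal, and $\mathrm{rank}(SA)\le k$. So a bucket retains squared norm $p/s$ and loses $s-p/s$, where we read $0/0$ as $0$.

Adding a row of squared norm $a>0$ raises the loss of the bucket by
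$$\Delta=\frac{a\,(s+p/s)}{s+a}.$$
A zero row has $\Delta=0$. The final error is the sum of these increments, and greedy minimizes $\mathbf E\Delta$ at each step. Since $0\le p/s\le s$, we have $\psi(s)\le\Delta\le2\psi(s)$, where
$$\psi(s)=\frac{as}{s+a}=\int_0^\infty a^2e^{-xa}\,(1-e^{-xs})\,dx .$$

Condition on the order, and fix a step and a matrix $A$. Let $\sigma_x=\frac1m\sum_i(1-e^{-xa_i})$, with the sum over earlier rows. For any placement of those rows, with bucket sums $s_j$, subadditivity gives
$$\frac1m\sum_j(1-e^{-xs_j})\le\min\{1,\sigma_x\}.$$
For a uniformly random placement, the standard coverage estimate shows that the sum $s$ in any given bucket satisfies
$$\mathbf E(1-e^{-xs})=1-\prod_i\Big(1-\frac{1-e^{-xa_i}}m\Big)\ge1-e^{-\sigma_x}\ge(1-1/e)\min\{1,\sigma_x\}.$$

Integrating over $x$, the average of $\Delta$ over greedy's $m$ buckets is at most $2e/(e-1)$ times the expected increment of $S_C$ at the same step. Now take expectations over $A$. Greedy's choice is no worse than the average bucket, and summing over the steps proves the theorem. $\square$
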